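# Approximate minimization of regularized generalized eigenvalues on finite element grids at nearly the cost of one Cholesky factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenfrequency and robust compliance optimization of trusses under a volume constraint minimize the maximum generalized eigenvalue of two linear, positive semidefinite matrix functions of order $n$. This objective can be unbounded and discontinuous, and it is regularized by adding $\epsilon I$ to the stiffness matrix. We give a first-order method that solves the regularized problem globally, within a factor $1+\delta$, in $\tilde O(\sqrt n\,\delta^{-2}\log(2/\epsilon))$ iterations. The method only adds material. We use this property to maintain an approximate sparse factorization through all iterations at nearly the cost of computing it once. For grids with local elements and fixed $\delta$, a randomized implementation takes $\tilde O(n^{3/2}\log(2/\epsilon))$ exact real operations in two dimensions and $\tilde O(n^2\log(2/\epsilon))$ in three. Up to logarithms, these are the costs of one nested dissection Cholesky factorization. A thresholding step then solves the original discontinuous problem within a factor $1+\delta$, provided its optimal value is finite. For this, $\log(2/\epsilon)$ is taken to be about $n$ times the logarithm of a condition number.

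## 1 Introduction

To design a truss against vibration or uncertain loads, one minimizes the maximum generalized eigenvalue of two positive semidefinite matrices $M(x)$ and $K(x)$ [1, 2]. They have order $n$ and depend linearly on $m$ design variables. When bars vanish, both matrices may become singular. The objective is then unbounded and discontinuous, and designs that use every bar may stay far from the optimal value [1].

Nishioka and Kanno [3] replace $K(x)$ by $K(x)+\epsilon I$ and prove that the resulting continuous functions epi-converge to the objective. Their motivation is to treat large problems by first-order methods. Epi-convergence, however, does not say what a small $\epsilon$ costs. The guarantees for subgradient and smoothing methods [4, 5] involve Lipschitz constants, which grow like $1/\epsilon$ already for two bars.

Interior-point methods [6, 7] depend logarithmically on $1/\epsilon$, but their Newton systems are dense and of order $m$. Solvers for small treewidth [8] have a cost of degree greater than four in the treewidth, which is of order $\sqrt n$ on a planar grid.

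In this paper we show that, on grids and at fixed relative accuracy, the whole optimization costs little more than one direct structural analysis. We assume linear matrix functions, a single volume constraint, and exact real arithmetic. The results are the following.

- **Iteration bound (Theorem 3).** A first-order method finds a $(1+\delta)$-optimal design of the regularized problem in $\tilde O(\sqrt n\,\delta^{-2}\log(2/\epsilon))$ iterations. It needs no lower bound on the variables and no strict feasibility.
- **Total cost (Theorem 7 and Corollary 8).** This is the main result. For grids with local elements and fixed $\delta$, a randomized implementation uses
  - $\tilde O(n^{3/2}\log(2/\epsilon))$ operations in two dimensions, which for $\epsilon\ge n^{-O(1)}$ is asymptotically less than the size of one dense Newton matrix;
  - $\tilde O(n^2\log(2/\epsilon))$ operations in three dimensions.

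  The element matrices may be arbitrarily ill-conditioned.
- **The discontinuous problem (Theorem 4).** If the original problem has a finite optimal value, deleting the elements below a computable threshold gives a $(1+\delta)$-optimal design for it. The required $\log(1/\epsilon)$ is about $n$ times the logarithm of a condition number.

The closest algorithms are the width-independent methods for packing and covering problems. In those problems one side of each inequality is a multiple of the identity, whereas here both sides depend on the design. Young [9] treats mixed linear programs, and Allen-Zhu, Lee and Orecchia [10] treat packing semidefinite programs, both in polylogarithmically many iterations. Elbassioni and Makino [11] treat covering semidefinite programs in $\tilde O(n)$ iterations. A polylogarithmic bound for mixed semidefinite programs was announced in [12], but its authors report an error and expect only a bound linear in the number of variables from their argument. For a single static load, about $m^{1/3}$ linear solves suffice [13], so our iteration count is not the best one in that special case.

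We use several known ideas. Increasing the variables under an exponential potential comes from [9]. Matrix exponentials and their random sketches are used as in [14], and exponential smoothing of generalized eigenvalues appears in [5]. Counting steps by a determinant is as in [15], and balancing two kinds of steps is in the spirit of [16]. Nested dissection [17] was made dynamic for flow problems in [18]. Our rank-one correction is the symmetric rank-one quasi-Newton update; see [19]. Splitting variables at a large gap is familiar from [20]. To our knowledge, the step rule of Section 3 and the amortized factorization of Section 4 are new.

## 2 Notation and preliminaries

### 2.1 Notation

We write $\preceq$ for the semidefinite order and $\langle X,Y\rangle=\operatorname{tr}(XY)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For $x\in\mathbb R^m_{\ge0}$ we put $|x|=\sum_jx_j$, and $\Delta=\{x\ge0:|x|=1\}$. The unit vectors are $e_j$. A matrix indexed by a subset of $\{1,\dots,n\}$ is identified with its extension by zeros.

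An *operation* is an exact arithmetic operation, comparison, square root or logarithm on real numbers, or one standard Gaussian sample. The notation $\tilde O$ hides a polynomial in $\log(2mn/(\delta\rho))$ and $\log\log(16/\epsilon)$. Here $\rho\in(0,1)$ is the failure probability in randomized statements.

### 2.2 Generalized eigenvalues

Following [1, 3], for $X,Y\succeq0$ we define
$$\lambda_{\max}(X,Y)=\inf\{\alpha\ge0: X\preceq\alpha Y\}\in[0,\infty].$$
Let $K(x)=\sum_jx_jK_j$ and $M(x)=\sum_jx_jM_j$.

**Assumption 1.** The $n\times n$ matrices $K_j,M_j$ are symmetric positive semidefinite, $K_j\preceq I$, and $M_j\ne0$.

The condition $K_j\preceq I$ fixes the unit in which $\epsilon$ is measured. If some $M_j=0$, then $e_j$ solves the problems below trivially. We put
$$\varphi(x)=\lambda_{\max}(M(x),K(x)),\qquad \varphi^\epsilon(x)=\lambda_{\max}(M(x),K(x)+\epsilon I).$$
Both functions are lower semicontinuous [3], and $\varphi^\epsilon\le\varphi$. Their minimum values on $\Delta$ are denoted by $\varphi_*$ and $\varphi_*^\epsilon$.

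### 2.3 Standard tools

- **(F1)** For symmetric $X,Y$, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ (Golden–Thompson [21]).
- **(F2)** Let $X\succeq0$ and $0<t<1$. The mean of $\zeta^\top X\zeta$ over $O(t^{-2}\log(2/\rho))$ independent standard Gaussian vectors lies in $(1\pm t)\operatorname{tr}X$ with probability at least $1-\rho$ [22].
- **(F3)** For $X\succeq0$ of order $f$, $O(\log(2f/\rho))$ power iterations from a Gaussian vector give a Rayleigh quotient of at least $\|X\|/2$ with probability at least $1-\rho$ [23].
- **(F4)** The Cholesky factor of a positive definite matrix of order $f$ can be updated in $O(f^2)$ operations after adding $ww^\top$ [24].

We also use that the Schur complement is monotone in the semidefinite order.

## 3 General results

### 3.1 A continuation method

We first fix the target value to be $1$. Let $0<\delta\le1/10$ and $0<\epsilon\le1$, and set
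$$R=\log\frac8\epsilon,\quad \ell=\log(20mn),\quad p=\frac{\log(9nR)}\delta,\quad \eta=\frac{\delta}{100p},\quad N=\Big\lceil\frac{60\sqrt n\,\ell}{\eta}\log\frac{6n\ell}\epsilon\Big\rceil .$$
For $x\ge0$, define
$$H=I+K(x),\qquad A=H^{-1/2}M(x)H^{-1/2},\qquad Y=H^{-1/2}e^{pA}H^{-1/2},$$
$$\tau_j=\langle H^{-1},K_j+M_j\rangle+\frac1{1+|x|}.$$
For $x\neq0$ we have $\|A\|=\varphi^{1/|x|}(x/|x|)$. Increasing $x$ from zero is therefore a continuation in the regularization parameter. Each $\tau_j$ is nonincreasing in $x$, and $K_j+M_j\preceq\tau_jH$.

**Definition 1.** An *analysis* at $x$ returns numbers $\tilde\tau_j\in[\tau_j,4\tau_j]$ and $g_j=\langle\tilde Y,M_j-K_j\rangle$ for $j=1,\dots,m$. Here $\tilde Y\succeq0$ is any matrix such that
$$(1-\delta)\langle Y,X\rangle\le\langle\tilde Y,X\rangle\le(1+\delta)\langle Y,X\rangle\qquad(X=K_1,M_1,\dots,K_m,M_m).$$

Let $(\lambda_i,v_i)$ be the generalized eigenpairs of $(M(x),H)$, with the $v_i$ orthonormal with respect to $H$. Then $Y=\sum_i e^{p\lambda_i}v_iv_i^\top$ and $H^{-1}=\sum_i v_iv_i^\top$. Thus one eigenvalue computation and the element energies of the modes give an analysis. Section 4 provides a much cheaper way.

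**Algorithm 1.** Start from $x=0$ and repeat the following at most $N$ times.

1. Perform an analysis at $x$.
2. Let $c=\max_j(-g_j/\tilde\tau_j)$, attained at $j=i$. If $c<0$, report failure.
3. Let $J=\{j:g_j/\tilde\tau_j\le c/\sqrt n\}$. Put $w_j=x_j+1/(m\tilde\tau_j)$ for $j\in J$ and $w_j=0$ otherwise. Put $\sigma=\tilde\tau^\top w$.
4. Replace $x$ by $x+y$, where
$$y=\eta\Big(\frac{e_i}{\tilde\tau_i}+\min\Big\{1,\frac{\sqrt n}\sigma\Big\}w\Big).$$
5. If $|x|\ge1/\epsilon$, return $x/|x|$.

If no design has been returned after $N$ steps, report failure.

The improvement gained from the best element $i$ pays for enlarging all elements of $J$, including slightly unfavourable ones. The next lemma controls the effect of one step.

**Lemma 1.** Let $0<\delta\le1\le p$ and $\theta=\delta/(20p)$. Suppose $0\preceq A\preceq2I$ and $0\preceq U,V\preceq\theta I$. Put $W=e^{pA}$ and $A'=(I+V)^{-1/2}(A+U)(I+V)^{-1/2}$. Then
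$$\operatorname{tr}e^{pA'}\le\operatorname{tr}W+p\big[(1+\delta)\langle W,U\rangle+\delta\langle W,V\rangle-\langle WA,V\rangle\big].$$

*Proof.* Let $D=I-(I+V)^{-1/2}$. The inequalities $s/2-3s^2/8\le1-(1+s)^{-1/2}\le s/2$ for $s\ge0$ give
$$(1-\theta)V\preceq2D\preceq V,\qquad D^2\preceq\theta V/4 .$$
We have $A'=A+E$ with the symmetric matrix
$$E=U-AD-UD-D(A+U)+D(A+U)D,\qquad \|E\|\le5\theta .$$

Put $\|X\|_W=\|W^{1/2}X\|_F$ and $\omega=(\theta\langle W,U+V\rangle)^{1/2}$. Then $\|U\|_W\le\omega$ and $\|D\|_W\le\omega/2$. We have $\|XZ\|_W\le\|X\|_W\|Z\|$, and $\|AX\|_W\le2\|X\|_W$ because $A$ commutes with $W$. Using $\|A+U\|\le3$ and $\|D\|\le1/40$, we obtain
$$\|E\|_W\le\Big(1+1+\frac1{40}+\frac32+\frac3{80}\Big)\omega\le4\omega .$$
By $0\preceq WA\preceq2W$ and the Cauchy–Schwarz inequality,
$$\begin{aligned}\langle W,E\rangle&=\langle W,U\rangle-2\langle WA,D\rangle-2\operatorname{tr}(WUD)+\langle W,D(A+U)D\rangle\\&\le\langle W,U\rangle-\langle WA,V\rangle+2\omega^2+\omega^2+\tfrac34\omega^2 .\end{aligned}$$
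Since $\|pE\|\le1$, (F1) and $e^s\le1+s+s^2$ on $[-1,1]$ give
$$\operatorname{tr}e^{pA'}\le\operatorname{tr}W+p\langle W,E\rangle+p^2\|E\|_W^2 .$$
The terms containing $\omega$ total at most $20p^2\omega^2=p\delta\langle W,U+V\rangle$. ∎

**Proposition 2.** Under Assumption 1, Algorithm 1 has the following properties.

(i) Every iterate satisfies $A\preceq(1+6\delta)I$. In particular, a returned design $\hat x\in\Delta$ satisfies $\varphi^\epsilon(\hat x)\le1+6\delta$.

(ii) If $\varphi_*\le1$, the algorithm returns a design.

*Proof.* Primes refer to the next iterate $x'=x+y$.

**(i)** We use induction, starting from $A=0$. Suppose that $A\preceq2I$ at all iterates up to $x$.

*Size of a step.* We have $y\le\eta(x+z)$, where $z=e_i/\tilde\tau_i+\sum_je_j/(m\tilde\tau_j)$ satisfies $\tau^\top z\le2$. Hence $K(z)+M(z)\preceq2H$ and $|z|\le2(1+|x|)$. It follows that
$$K(y)+M(y)\preceq5\eta H,\qquad H'+M(x')\preceq4H,\qquad 1+|x'|\le2(1+|x|).\tag{1}$$

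*Sum of the steps.* Let $\Lambda(x)=\log\det(H+M(x))+\log(1+|x|)$. Concavity and (1) give
$$\Lambda(x')-\Lambda(x)\ge\big\langle(H'+M(x'))^{-1},K(y)+M(y)\big\rangle+\frac{|y|}{1+|x'|}\ge\frac14\tau^\top y .$$
We have $\Lambda(0)=0$. Since $H\preceq(1+|x|)I$ and $|x|<1/\epsilon$, (1) also gives $\Lambda(x')\le(n+1)R$. Summing over all steps up to the present one, we get
$$\sum\tau^\top y\le8nR .\tag{2}$$

*The potential.* The definition of $J$ gives
$$g^\top y\le\eta\Big(-c+\min\Big\{1,\frac{\sqrt n}\sigma\Big\}\frac{c\,\sigma}{\sqrt n}\Big)\le0 .$$
By Definition 1, this implies $(1-\delta)\langle Y,M(y)\rangle\le(1+\delta)\langle Y,K(y)\rangle$.

Apply Lemma 1 with $U=H^{-1/2}M(y)H^{-1/2}$ and $V=H^{-1/2}K(y)H^{-1/2}$. This is allowed by (1), and the matrix $A'$ of the lemma has the same eigenvalues as $A$ at the next iterate. Note that $\langle W,U\rangle=\langle Y,M(y)\rangle$ and $\langle W,V\rangle=\langle Y,K(y)\rangle$. Put $\beta=1+5\delta$, so that $(1+\delta)^2/(1-\delta)+\delta\le\beta$. Then
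$$\operatorname{tr}e^{pA'}-\operatorname{tr}e^{pA}\le p\big\langle(\beta I-A)e^{pA},V\big\rangle\le e^{p\beta}\operatorname{tr}V\le e^{p\beta}\tau^\top y,$$
where we used $p(\beta-s)e^{ps}\le e^{p\beta}$ for all real $s$. Summing and using (2), we obtain
$$\operatorname{tr}e^{pA'}\le n+8nRe^{p\beta}\le e^{p(\beta+\delta)}.$$
Thus $A'\preceq(1+6\delta)I\preceq2I$, which completes the induction. The claim about $\hat x$ follows because $1/|x|\le\epsilon$ on return.

**(ii)** Take $x^*\in\Delta$ with $M(x^*)\preceq K(x^*)$. Since $\tilde Y\succeq0$, every analysis satisfies $g^\top x^*\le0$. In particular $c\ge0$, so Step 2 never reports failure.

Suppose that $N$ steps are made and $|x|<1/\epsilon$ throughout. Call a step *full* if $\sigma\le\sqrt n$. Any other step has
$$\tau^\top y\ge\tilde\tau^\top y/4\ge\eta\sqrt n/4 .$$
By (2), at most $32\sqrt nR/\eta$ steps are not full.

To count the full steps, we first show that
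$$\sum_{j\notin J}x_j^*\tilde\tau_j\le\sqrt n\sum_{j\in J}x_j^*\tilde\tau_j .\tag{3}$$
If $c>0$, this follows from
$$\frac c{\sqrt n}\sum_{j\notin J}x_j^*\tilde\tau_j\le\sum_{j\notin J}g_jx_j^*\le-\sum_{j\in J}g_jx_j^*\le c\sum_{j\in J}x_j^*\tilde\tau_j .$$
If $c=0$, then $g\ge0$ and $g_j>0$ outside $J$, so $x^*$ vanishes outside $J$. This proves (3), and hence
$$\sum_{j\in J}x_j^*\tau_j\ge\frac{\tau^\top x^*}{8\sqrt n}.\tag{4}$$

Now define
$$\psi(s,t)=t\log\frac{20n}{st+1/m},\qquad \Psi(x)=\sum_jx_j^*\,\psi(x_j,\tau_j).$$
For $s\ge0$, $t>0$ and $st\le4n+2$, the logarithm lies in $[1,\ell]$. In this region $\psi$ is nonincreasing in $s$. It is nondecreasing in $t$, because $\partial_t\psi\ge1-st/(st+1/m)$. By (1),
$$x_j'\tau_j\le\langle H^{-1},K(x')+M(x')\rangle+\frac{|x'|}{1+|x|}\le4n+2 .$$
Since also $\tau_j'\le\tau_j$, all arguments used below lie in this region. Therefore
$$\psi(x_j',\tau_j')\le\psi(x_j',\tau_j)\le\psi(x_j,\tau_j),\qquad \tau^\top x^*\le\Psi\le\ell\,\tau^\top x^* .$$
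In particular $\Psi$ never increases.

In a full step, each $j\in J$ satisfies $x_j'\tau_j+1/m\ge(1+\eta/4)(x_j\tau_j+1/m)$. The value $\psi(x_j,\tau_j)$ then decreases by at least $\tau_j\log(1+\eta/4)\ge\eta\tau_j/5$. With (4), this gives
$$\Psi(x')\le\Big(1-\frac{\eta}{40\sqrt n\,\ell}\Big)\Psi(x).$$
Initially $\Psi\le(2n+1)\ell\le3n\ell$, because $M(x^*)\preceq K(x^*)\preceq I$. At all times $\Psi\ge1/(1+|x|)\ge\epsilon/2$. So at most $40\sqrt n\,\ell\,\eta^{-1}\log(6n\ell/\epsilon)$ steps are full. Since $\ell>2$ and $R\le\log(6n\ell/\epsilon)$, the two counts sum to less than $N$, a contradiction. ∎

### 3.2 The regularized problem

**Theorem 3.** Let Assumption 1 hold, and let $0<\delta,\epsilon\le1$. Given the traces of the $M_j$, one can find $x\in\Delta$ with
$$\varphi^\epsilon(x)\le(1+\delta)\varphi^\epsilon_*$$
using $\tilde O(\sqrt n\,\delta^{-2}\log(2/\epsilon))$ analyses of the data (5) below, and $O(m)$ further operations per analysis.

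*Proof.* Put $\delta_1=\delta/10$. For a trial value $\lambda>0$, run Algorithm 1 with parameters $\delta_1$ and $\delta_1\epsilon/2$ on the data
$$K_j^\circ=\tfrac12(K_j+\epsilon I),\qquad M_j^\circ=\frac{M_j}{2\lambda}.\tag{5}$$
These satisfy Assumption 1, and their unregularized optimal value is $\varphi_*^\epsilon/\lambda$. By Proposition 2, failure implies $\lambda<\varphi_*^\epsilon$, while a returned design satisfies
$$\varphi^\epsilon(x)\le(1+6\delta_1)(1+\delta_1)\lambda .\tag{6}$$

Let $\nu=\min_j\operatorname{tr}M_j$. Taking traces shows that $\varphi^\epsilon_*\ge\lambda_-:=\nu/(2n)$. The vertex of $\Delta$ that attains $\nu$ satisfies (6) with $\lambda=\lambda_+:=\nu/\epsilon$.

Test $\lambda=\sqrt{\lambda_-\lambda_+}$, and replace $\lambda_-$ by $\lambda$ on failure and $\lambda_+$ by $\lambda$ otherwise. After $O(\log(\log(4n/\epsilon)/\delta_1))$ runs we have $\lambda_+\le(1+\delta_1)\lambda_-$. The design associated with $\lambda_+$ is as required, since $(1+6\delta_1)(1+\delta_1)^2\le1+\delta$. Each run uses at most $N=\tilde O(\sqrt n\,\delta^{-2}\log(2/\epsilon))$ analyses. ∎

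### 3.3 The discontinuous problem

Even an exact minimizer of $\varphi^\epsilon$ can be a poor design for $\varphi$. Consider the two-bar example of [3], with $K(x)=\operatorname{diag}(x_1,x_2)$ and $M(x)=\operatorname{diag}(x_1,2x_2)$. Here $\varphi_*=1$. Every minimizer of $\varphi^\epsilon$ has $x_2>0$ and hence $\varphi=2$. Some elements must therefore be deleted.

Let $\bar\alpha<\infty$ be an upper bound on $\varphi_*$, for example the value of the uniform design if it is finite. Put $G_j=K_j+M_j/\bar\alpha$. Let $\mu\in(0,1]$ be a lower bound on the positive eigenvalues of all sums $\sum_{j\in J}G_j$ with $J\subseteq\{1,\dots,m\}$. Section 5 gives an explicit $\mu$ for eigenfrequency optimization.

**Theorem 4.** Let Assumption 1 hold, let $\bar\alpha$ and $\mu$ be as above, and let $0<\delta\le1$. Put
$$\delta_2=\delta/5,\qquad\gamma=\frac{\mu\delta_2}{8m},\qquad\epsilon=\gamma^n .$$
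Suppose $x\in\Delta$ satisfies $\varphi^\epsilon(x)\le(1+\delta_2)\varphi_*^\epsilon$. Define
$$J_i=\{j:x_j\ge\gamma^i/m\},\qquad r_i=\operatorname{rank}\sum_{j\in J_i}G_j .$$
Then $r_i=r_{i-1}$ for some $1\le i\le n$. For any such $i$, let $z$ be $x$ with the entries outside $J_i$ set to zero. Then
$$\varphi(z/|z|)\le(1+\delta)\varphi_* .$$
In particular, $\tilde O(n^{3/2}\delta^{-2}\log(2/\mu))$ analyses and $n+1$ rank computations solve the discontinuous problem within a factor $1+\delta$.

*Proof.* The set $J_0$ is nonempty, so $1\le r_0\le\dots\le r_n\le n$. Two consecutive ranks therefore agree.

Let $G(z)=\sum_jz_jG_j$, and let $\Pi$ be the orthogonal projector onto its image. The equality of ranks shows that this is also the image of $\sum_{j\in J_{i-1}}G_j$. Hence
$$G(z)\succeq\frac{\mu\gamma^{i-1}}m\,\Pi .$$
Put $\alpha=\varphi^\epsilon(x)$, so that $\alpha\le(1+\delta_2)\varphi_*\le2\bar\alpha$. Since $|x-z|\le\gamma^i$ and $\epsilon\le\gamma^i$,
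$$M(z)\preceq M(x)\preceq\alpha\big(K(z)+2\gamma^iI\big).$$
Multiplying by $\Pi$ on both sides leaves $M(z)$ and $K(z)$ unchanged. We obtain
$$M(z)\preceq\alpha K(z)+\frac{\alpha\delta_2}4G(z)\preceq\alpha\Big(1+\frac{\delta_2}4\Big)K(z)+\frac{\delta_2}2M(z).$$
Thus $\varphi(z)\le(1+2\delta_2)\alpha\le(1+\delta)\varphi_*$, and $\varphi$ is invariant under positive scaling. The number of analyses follows from Theorem 3. ∎

**Remark 1.** The proof only needs $\epsilon\le\gamma^i$ for the index $i$ that is used. One may therefore try $\epsilon=\gamma,\gamma^2,\gamma^4,\dots$ and stop as soon as two consecutive ranks agree within the available range.

## 4 Sparse implementation

Factorizing $H$ at every iteration would multiply the cost of a factorization by about $\sqrt n$. We avoid this as follows. Along Algorithm 1, all Schur complements of $H$ increase, and the regularization bounds them from below. Each of them therefore needs only a few rank-one corrections per row during the entire run.

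### 4.1 Dissection trees

Suppose that element $j$ involves a set $I_j\subseteq\{1,\dots,n\}$ of degrees of freedom, and that these sets cover $\{1,\dots,n\}$.

**Definition 2.** A *dissection tree* is a rooted binary tree whose leaves are the elements. For a node $t$, the *boundary* $B_t$ consists of the indices that belong both to an element below $t$ and to an element not below $t$. The *front* is $V_j=I_j$ at a leaf, and $V_t=B_{t'}\cup B_{t''}$ at a node with children $t',t''$. We let $h\ge1$ bound the height, and put
$$f_t=1+|V_t|,\qquad\mathcal W_2=\sum_tf_t^2,\qquad\mathcal W_3=\sum_tf_t^3 .$$

We have $B_t\subseteq V_t$. Each index lies in $V_t\setminus B_t$ for exactly one node $t$, namely the lowest common ancestor of the elements that contain it. We say that the index is eliminated at $t$. Cholesky factorization along the tree costs $O(\mathcal W_3)$ operations, and a triangular solve costs $O(\mathcal W_2)$. Note that $m,n\le\mathcal W_2$.

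**Assumption 2.** A dissection tree is given, and $|I_j|$ is bounded by a constant. We have $M_j=M_0+\hat M_j$ with $M_0,\hat M_j\succeq0$, and $K_j,\hat M_j$ are supported on $I_j$. The matrix $M_0$ has $O(\mathcal W_2)$ nonzero entries, or it is given as $QQ^\top$ where $Q$ has $O(\mathcal W_2)$ nonzero entries.

### 4.2 Factorization of an increasing sequence

**Proposition 5.** Let a dissection tree be given, with $|I_j|$ bounded by a constant. For $k=0,\dots,N$, let $H^k=\sum_jE_j^k$, where the matrices $E_j^k$ are indexed by $I_j$ and satisfy
$$\tfrac1mI\preceq E_j^0\preceq E_j^1\preceq\cdots\quad\text{on }I_j,\qquad H^k\preceq\Gamma I .$$
The matrices may be revealed one at a time and may depend on earlier outputs. One can maintain a matrix $C$, triangular after a permutation and with at most $\mathcal W_2$ nonzero entries, such that with probability at least $1-\rho$,
$$CC^\top\preceq H^k\preceq2CC^\top\qquad\text{at every stage }k.$$
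The total number of operations is
$$O\Big(\big(N\mathcal W_2+h\mathcal W_3\log(2m\Gamma)\big)\log\frac{2mn(N+1)\log(4m\Gamma)}\rho\Big).$$

*Proof.* For each node we store a positive definite matrix $S_t$ on $B_t$ and a positive definite matrix $F_t$ on $V_t$. At a leaf, $F_j=E_j^k$. At any other node, $F_t=S_{t'}+S_{t''}$.

Let $\operatorname{Sc}F_t$ be the Schur complement of $F_t$ onto $B_t$. We store the Cholesky factors of $S_t$ and $F_t$, ordering $V_t\setminus B_t$ first. The trailing block of the factor of $F_t$ is then the factor of $\operatorname{Sc}F_t$. Its leading columns $C_t$ satisfy $C_tC_t^\top=F_t-\operatorname{Sc}F_t$. Let $C$ consist of all the columns $C_t$. It is triangular with nonzero diagonal when children precede parents.

With $\xi=1/(2h)$, we maintain
$$S_t\preceq\operatorname{Sc}F_t\preceq(1+\xi)S_t .\tag{7}$$

*Accuracy.* Let $H_t$ be the sum of the $E_j^k$ below $t$. Let $P_t$ be the sum of $C_uC_u^\top$ over $t$ and its descendants $u$. At a leaf, $P_t+\operatorname{Sc}F_t=H_t$. At any other node,
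$$P_t+\operatorname{Sc}F_t=(P_{t'}+S_{t'})+(P_{t''}+S_{t''}).$$
Since $P_{t'},P_{t''}\succeq0$, induction on the height $h_t$ of $t$ and (7) give
$$P_t+\operatorname{Sc}F_t\preceq H_t\preceq(1+\xi)^{h_t}(P_t+\operatorname{Sc}F_t).\tag{8}$$
The left inequality of (8) uses only the left inequalities of (7). At the root, $B_t$ is empty and $P_t=CC^\top$. The claimed accuracy follows from $(1+\xi)^h<2$.

*Updates.* At stage $0$ we factorize exactly, with $S_t=\operatorname{Sc}F_t$. This costs $O(\mathcal W_3)$ operations and gives $S_t\succeq I/m$ on $B_t$.

At a later stage we refactorize the leaves and visit the nodes from the bottom up. At a node with $B_t\ne\emptyset$, let $Z=\operatorname{Sc}F_t-S_t$. Apply (F3) to $L^{-1}ZL^{-\top}$, where $LL^\top=S_t$. This yields a vector $v$ whose quotient $v^\top Zv/v^\top S_tv$ is at least $\frac12\lambda_{\max}(Z,S_t)$.

- If the quotient is less than $\xi/2$, then (7) holds at $t$ and we move on.
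- Otherwise put $w=Zv/\sqrt{v^\top Zv}$. Add $ww^\top$ to $S_t$ and to the matrix $F$ of the parent, update both factors by (F4), and repeat the test at $t$.

The Cauchy–Schwarz inequality gives $ww^\top\preceq Z$, so a correction preserves $Z\succeq0$. An increase of $F_t$ also preserves it, by monotonicity of the Schur complement. The left inequalities of (7) thus hold at all times, whatever the random choices.

*Cost.* A correction multiplies $\det S_t$ by
$$1+w^\top S_t^{-1}w\ge1+\frac{(w^\top v)^2}{v^\top S_tv}=1+\frac{v^\top Zv}{v^\top S_tv}\ge1+\frac\xi2 .$$
By (8), $I/m\preceq S_t\preceq\Gamma I$ on $B_t$ throughout. Hence $S_t$ is corrected $O(h|B_t|\log(2m\Gamma))$ times during the whole sequence.

A power iteration at $t$ costs $O(f_t^2)$ operations. A correction costs $O(f_t^2+f_u^2)$, where $u$ is the parent of $t$. Since $|B_t|\le\min\{f_t,f_u\}$, all corrections and the tests that lead to them cost $O(h\mathcal W_3\log(2m\Gamma))$ times the length of a power method. The remaining tests, one per node and stage, cost $O(N\mathcal W_2)$ times that length.

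The number of tests is bounded by a polynomial in $m$, $n$, $N$ and $\log(4m\Gamma)$. Each test uses a fresh random vector, so a union bound completes the proof. ∎

### 4.3 Analyses from an approximate factor

**Proposition 6.** Let Assumptions 1 and 2 hold, and consider Algorithm 1 on the data (5). Suppose that $A\preceq2I$, and that a factor $C$ as in Proposition 5 satisfies $CC^\top\preceq H\preceq2CC^\top$. Then an analysis can be computed with probability at least $1-\rho$ in $\tilde O(\delta^{-4}\mathcal W_2)$ operations.

*Proof.* We drop the superscript $\circ$. A product of a vector with $C^{-1}$, $C^{-\top}$, $H$ or $M(x)$ costs $O(\mathcal W_2)$ operations. So does the evaluation of all $2m$ forms $v^\top K_jv$ and $v^\top M_jv$ for one vector $v$.

We have $H^{-1}\preceq C^{-\top}C^{-1}\preceq2H^{-1}$. By (F2), the vectors $C^{-\top}\zeta$ for $\tilde O(1)$ Gaussian $\zeta$ estimate every $\langle C^{-\top}C^{-1},K_j+M_j\rangle$ within relative error $1/3$. Multiplying by $3/2$ and adding $1/(1+|x|)$ gives $\tilde\tau_j\in[\tau_j,4\tau_j]$.

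For $\tilde Y$, put
$$T=C^{-1}HC^{-\top},\qquad L=CT^{1/2},\qquad B=L^{-1}M(x)L^{-\top}.$$
Then $I\preceq T\preceq2I$ and $LL^\top=H$. Consequently $0\preceq B\preceq2I$ and $Y=L^{-\top}e^{pB}L^{-1}$.

Let $q$ be the Taylor polynomial of degree $k$ of $s^{-1/2}$ at $s=2$. The binomial series shows that $\Theta=T^{1/2}q(T)$ satisfies $(1-2^{-k})I\preceq\Theta\preceq I$. Let $r$ be the Taylor polynomial of degree $k$ of $e^{ps/2}$ at $s=0$. Define
$$\tilde B=q(T)C^{-1}M(x)C^{-\top}q(T)=\Theta B\Theta,\qquad \Xi=C^{-\top}q(T)\,r(\tilde B).$$
Then $0\preceq\tilde B\preceq2I$, $\|\tilde B-B\|\le4\cdot2^{-k}$, and $L^\top\Xi=\Theta\,r(\tilde B)$. Therefore
$$\|L^\top\Xi-e^{pB/2}\|\le e^p\Big((1+2p)2^{-k}+\frac{p^{k+1}}{(k+1)!}\Big)\le\frac\delta{10}$$
for some $k=O(p)$, because $p\ge1/\delta$.

Since $e^{pB/2}\succeq I$, this absolute error is also a relative error on every vector. Thus
$$(1-\delta/10)^2\,Y\preceq\Xi\Xi^\top\preceq(1+\delta/10)^2\,Y .$$
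Let $\tilde Y$ be the mean of $(\Xi\zeta)(\Xi\zeta)^\top$ over $\tilde O(\delta^{-2})$ Gaussian vectors. By (F2) with $t=\delta/2$ and a union bound, it satisfies Definition 1. Only the vectors $\Xi\zeta$ are formed, and each costs $O(k^2\mathcal W_2)=\tilde O(\delta^{-2}\mathcal W_2)$ operations. ∎

### 4.4 Total cost

**Theorem 7.** Let Assumptions 1 and 2 hold, and let $0<\delta,\epsilon\le1$. A randomized algorithm uses
$$\tilde O\Big(\big(\delta^{-6}\sqrt n\,\mathcal W_2+h\,\mathcal W_3\big)\log\frac2\epsilon\Big)$$
operations and, with probability at least $1-\rho$, returns $x\in\Delta$ with $\varphi^\epsilon(x)\le(1+\delta)\varphi^\epsilon_*$.

*Proof.* Consider one run of Algorithm 1 in the proof of Theorem 3. Let $D_j$ be the diagonal matrix on $I_j$ whose entry at an index is the reciprocal of the number of elements containing that index. Then $\sum_jD_j=I$, and $D_j\succeq I/m$ on $I_j$. For the data (5),
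$$H=\sum_jE_j,\qquad E_j=\tfrac12x_jK_j+\big(1+\tfrac12\epsilon|x|\big)D_j .$$
The $E_j$ are nondecreasing along the run. Whenever an analysis is requested, $H\preceq(1+2/(\delta_1\epsilon))I$. Proposition 5 therefore applies.

As long as all earlier analyses are valid, Proposition 2(i) gives $A\preceq2I$, so Proposition 6 provides the next analysis. There are $\tilde O(\sqrt n\,\delta^{-2}\log(2/\epsilon))$ analyses in $\tilde O(1)$ runs. Adding the costs in Propositions 5 and 6 gives the stated bound. We divide $\rho$ among all calls and take a union bound. ∎

## 5 Application to topology optimization

### 5.1 Formulations

Let $a_j$ be the cross-sectional areas of a truss, subject to $a\ge0$ and $\sum_jl_ja_j=V_0$. Let the stiffness and mass matrices be $\sum_ja_jK_j^{\mathrm e}$ and $M_0+\sum_ja_jM_j^{\mathrm e}$, where $M_0$ is a non-structural mass. Substitute
$$x_j=\frac{l_ja_j}{V_0},\qquad K_j=\frac{V_0}{l_j}K_j^{\mathrm e},\qquad\hat M_j=\frac{V_0}{l_j}M_j^{\mathrm e}.$$
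Then minimizing $\varphi$ on $\Delta$ is the eigenfrequency problem of [1, 3]. The value $\varphi(x)$ is the reciprocal of the squared fundamental frequency. Taking $M_0=QQ^\top$ and $\hat M_j=0$ gives the robust compliance problem of [2, 3]. Sheets of variable thickness with no upper bound on the thickness have the same form.

Suppose that each $\hat M_j$ is at least $\mu_0I$ on $I_j$, for some $\mu_0>0$. Suppose also that $M_0$ is supported on an index set $I_0$, possibly empty, and is at least $\mu_0I$ there. This holds for the usual consistent and lumped mass matrices of bars with point masses. For nonempty $J$, the image of $\sum_{j\in J}G_j$ is then the coordinate subspace of $I_0\cup\bigcup_{j\in J}I_j$. In Theorem 4 we may take
$$\mu=\min\{1,\mu_0/\bar\alpha\},\tag{9}$$
and the ranks simply count degrees of freedom. The deletion rule is to lower the threshold by factors of $\gamma$ until no new degree of freedom appears.

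### 5.2 Grids

We call a model a *grid with local elements* if the following hold.

- Its nodes are indexed by points of $\{1,\dots,k\}^d$, and $n=\Theta(k^d)$.
- Each node carries a bounded number of degrees of freedom and belongs to a bounded number of elements.
- Each element has bounded diameter in the index grid.
- $M_0$, or its factor $Q$, has $O(n)$ nonzero entries.

Supports, holes and element matrices are otherwise arbitrary.

**Corollary 8.** Consider eigenfrequency or robust compliance optimization on a grid with local elements, under Assumption 1, with $0<\delta,\epsilon\le1$. With probability at least $1-\rho$, a $(1+\delta)$-optimal design of the regularized problem is found in
$$\tilde O\Big(\delta^{-6}n^{3/2}\log\frac2\epsilon\Big)\quad(d=2),\qquad \tilde O\Big(\big(\delta^{-6}n^{11/6}+n^2\big)\log\frac2\epsilon\Big)\quad(d=3)$$
operations. Suppose in addition that the mass matrices are as in Section 5.1 and that a finite upper bound $\bar\alpha$ on $\varphi_*$ is known. Then the same bounds hold for the discontinuous eigenfrequency problem, with $\log(2/\epsilon)$ replaced by $n\log(2/\mu)$ and $\mu$ given by (9).

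*Proof.* Assign each element to one of its nodes. Bisect the index box recursively, cycling through the coordinate directions, and discard empty boxes. Split the boundedly many elements assigned to one node arbitrarily. This gives a dissection tree with $h=O(\log n)$.

For each dyadic $s$, there are $O((k/s)^d)$ tree nodes whose boxes have side lengths of order $s$. Each has $f_t=O(s^{d-1})$. Summing over $s$, we obtain
$$\mathcal W_2=O(n\log n),\quad\mathcal W_3=O(n^{3/2})\quad(d=2),\qquad \mathcal W_2=O(n^{4/3}),\quad\mathcal W_3=O(n^2)\quad(d=3).$$
Theorem 7 gives the first claim. Combining it with Theorem 4 and (9) gives the second. ∎

The orders $n^{3/2}$ and $n^2$ are those of a single classical nested dissection factorization on these grids [17].

## 6 Conclusion

The regularization $K(x)+\epsilon I$ costs only a factor of about $\log(1/\epsilon)$ for linear generalized eigenvalue problems under a volume constraint. Reducing $\epsilon$ can be realized by adding material. The same monotonicity bounds the number of iterations and the work needed to keep a sparse factorization current. On grids with local elements and at fixed accuracy, global optimization of the regularized problem is therefore as cheap as one direct analysis, up to logarithmic factors.

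These are worst-case bounds in exact arithmetic. Their constants and their dependence on $\delta$ are large, and we have neither analysed rounding errors nor made numerical experiments. Rounding matters especially in Theorem 4, where $\epsilon$ can be exponentially small in $n$. We do not claim that $\sqrt n$ iterations are necessary. Nonlinear material interpolation, as in the SIMP method, and buckling are not covered.
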